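# How Often Must a CVaR-Constrained Planner Replan?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical methods for safe Reinforcement Learning (RL), such as CoSHRL, enforce a Conditional Value at Risk (CVaR) constraint by choosing a route once. The underlying problem, however, is posed over policies that react to incurred costs. We ask how many times the route must be recomputed to compete with such policies. We consider finite directed roadmaps with deterministic motion and independent nonnegative segment costs. The planner may randomize and may exceed the policy's expected length by any fixed factor greater than one. Suppose each segment costs at most a $1/(\ln\ln(1/\alpha))^2$ fraction of the budget, where $\alpha$ is the risk level. As $\alpha\to0$, the worst-case number of replans needed to stay within a fixed multiple $b>1$ of the budget is

$$(1+o(1))\,\frac{\ln\ln(1/\alpha)}{\ln b-1+1/b}.$$

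For arbitrary segment costs, this formula is asymptotically correct within a factor of 20. With a fixed number $r$ of replans, the worst-case budget multiple is $(\ln(1/\alpha))^{1/(r+1)+o(1)}$. The upper bounds do not depend on the horizon or the size of the roadmap.

## 1 Introduction

An agent on a long journey learns about its remaining safety margin as it travels. A vehicle that has used more charge than expected can move to a more predictable road, and a robot that has crossed a hazard unharmed can afford a shortcut. An optimal policy may make such adjustments at every step.

Hierarchical planners give up this ability in exchange for scale. In CoSHRL (Lu, Sinha, and Varakantham 2024), a lower level agent learns the reward and cost distribution of moving between nearby states. An upper level search convolves the cost distributions and returns waypoints that satisfy a CVaR constraint. The agent then follows these waypoints whatever costs it incurs. Since the search can be rerun without retraining, the design invites the following question:

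- How many times must the upper level replan during an episode to be nearly as safe and efficient as the best policy?

**Contributions:** For roadmaps with deterministic motion and independent nonnegative costs, (1) we convert any policy into a randomized planner whose number of replans does not depend on the horizon, and (2) we prove a lower bound for all planners, whatever rule triggers their replans. As $\alpha\to0$ with fixed slack in length, (3) the bounds have the same leading constant when single segments cost little relative to the budget, and (4) they give the exact exponent of the loss for every fixed number of replans. In particular, a route chosen once can need $(\ln(1/\alpha))^{1-o(1)}$ times the budget of a policy.

**Related Work:** *Risk-averse routing* has been studied for fixed paths (Parmentier and Meunier 2014) and for fully adaptive strategies (Flajolet, Blandin, and Jaillet 2018). Optimal CVaR policies can be obtained by adding the accumulated cost to the state (Bäuerle and Ott 2011). We study the range between these two extremes.

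*Limited adaptivity* is an established topic. Our policy class is the routing analogue of the multi-round model for stochastic submodular cover (Agarwal, Assadi, and Khanna 2019; Ghuge, Gupta, and Nagarajan 2021), where $r$-th root trade-offs also arise. It is also close to the revision constraint of Wang, Estes, and Richard (2026). Barak and Talgam-Cohen (2026) bound the value of a few adaptive decisions in stochastic knapsack, and Musavi et al. (2026) schedule replans under drifting dynamics.

Closest to our upper bound are *block-adaptive policies* (Bhalgat, Goel, and Khanna 2011; Li and Yuan 2013; Fu, Li, and Xu 2018), which approximate a policy with a bounded number of branchings. We borrow their idea of planning as though no large outcome will occur and branching when one does. Their guarantees concern expected reward and can discard events of small constant probability, which CVaR at small $\alpha$ does not permit. We also use simulation of a policy on sampled outcomes (e.g., Gupta, Nagarajan, and Singla 2017), exponential tilting, and proportional betting (Kelly 1956). We know of no earlier determination of the trade-off between route revisions and the CVaR budget.

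### Problem Formulation

A *roadmap* is a finite directed graph of waypoints with a start and a goal. Edge $e$ has a length $\ell(e)\ge0$, which is its negated expected reward, and a cost distribution $P_e$ with finite support in $[0,\infty)$. Each traversal reaches the next waypoint and incurs a fresh independent cost, which the agent observes. CoSHRL's convolution step also relies on this independence.

A *policy* $\pi$ chooses each edge from the history and a random seed, and always reaches the goal within some finite horizon. Let $L(\pi)$ be its expected length and $C_\pi$ its total cost. All probabilities include the seed. For $\alpha\in(0,1)$ and $K>0$, the constrained problem is

$$\min_\pi L(\pi)\quad\text{s.t.}\quad \mathrm{CVaR}_\alpha(C_\pi)\le K.$$

We use the form of CVaR that is valid for distributions with atoms (Rockafellar and Uryasev 2002):

$$\mathrm{CVaR}_\alpha(C)=\min_{t\in\mathbb R}\Big\{t+\tfrac1\alpha\,\mathbb E(C-t)_+\Big\}.\tag{1}$$

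For $C\ge0$, the minimum is attained at some $t\in[0,\mathrm{CVaR}_\alpha(C)]$. Equation (1) also shows that $\Pr(C\ge N)\ge\alpha$ implies $\mathrm{CVaR}_\alpha(C)\ge N$.

**Definition 1** ($r$-replan policy). *An $r$-replan policy holds a plan, which is a walk from its current waypoint to the goal, and follows it. The first plan depends only on the seed. After any edge, it may use everything observed so far to replace the rest of its plan, at most $r$ times per episode.*

In this model CoSHRL produces a $0$-replan policy. Throughout, we write

$$\Lambda=\ln(1/\alpha),\qquad \varphi(b)=\ln b-1+1/b .$$

## 2 Approach

Let $\pi$ be any policy with $\mathrm{CVaR}_\alpha(C_\pi)\le K$. In describing the method we scale costs so that $K=1$. By (1), we can fix $t\in[0,1]$ with

$$\mathbb E(C_\pi-t)_+\le\alpha(1-t).\tag{2}$$

**Virtual Run:** The planner takes the edges that $\pi$ chooses, but shows $\pi$ virtual costs $X'_1,X'_2,\dots$ in place of the real costs $X_1,X_2,\dots$. Virtual costs can be drawn in advance, so they determine a plan. At step $i$, the *charge* of an outcome $x$ is the part that fits in the remaining virtual budget:

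$$c_i(x)=\min\Big\{x,\ \big(t-\textstyle\sum_{j<i}X'_j\big)_+\Big\}.$$

Given a parameter $\zeta$, we call $x$ *small* if $c_i(x)\le\zeta$, and *large* otherwise.

**Replanning Rule:** Virtual costs are tilted upwards, which makes the plan cautious. Caution can lengthen the route, so it is affordable only on unlikely histories. A *wealth* $W$ records how much is affordable. Virtual costs reduce it at every step, while real costs increase it only at a replan.

**Algorithm 1.** Parameters: $\eta,\delta>0$, $\zeta\in(0,1]$, $u\in(0,1/\zeta)$, and an integer $R\ge1$.

Draw the seed of $\pi$, and set $W=\eta$ and $s=0$. For $i=1,2,\dots$ until the goal is reached:

1. Let $e_i$ be the edge that $\pi$ chooses on the virtual history, and set $\theta_i=uW$.
2. Draw $\hat X_i$ among the small outcomes, if there are any, with probability proportional to $P_{e_i}(x)e^{\theta_ic_i(x)}$.
3. Traverse $e_i$ and observe $X_i$.
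4. If $X_i$ is large, set $X'_i=X_i$ and **replan**.
5. If $X_i$ is small, set $X'_i=\hat X_i$, $\;W\leftarrow W(1-u\,c_i(X'_i))$ and $s\leftarrow s+c_i(X_i)$.
6. If $s\ge\delta$ and this line has fired fewer than $R-1$ times, set $W\leftarrow W(1+us)$ and $s\leftarrow0$, and **replan**.

*Algorithm Description:* Between replans, $W$ and the virtual history change only through the draws $\hat X_i$. At the start and at each replan, the planner can therefore make all remaining draws in advance, with fresh randomness, as though no further replan will occur. The resulting walk is its plan. This does not change the law of the process, because no trigger looks at future draws. If a planned edge has no small outcome, a replan there is certain, and the plan can continue along any walk to the goal. Every virtual history is a possible history of $\pi$, so the goal is reached within the horizon of $\pi$.

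**Theoretical Results:** We first define what it means to compete with all policies.

**Definition 2** (Sufficient replanning). *We say that $r$ replans suffice for $(\alpha,a,b)$ if, for every roadmap, budget $K$ and policy $\pi$ with $\mathrm{CVaR}_\alpha(C_\pi)\le K$, some $r$-replan policy $\pi'$ has*

$$L(\pi')\le aL(\pi),\qquad \mathrm{CVaR}_\alpha(C_{\pi'})\le bK.$$

*Let $r^*(\alpha,a,b)$ be the least sufficient $r$, and let $b^*(\alpha,a,r)$ be the infimum of the $b$ for which $r$ replans suffice. Define $r^*_{\rm fine}$ like $r^*$, but over **fine** instances, in which no edge cost exceeds $K/(\ln\Lambda)^2$.*

Fine instances model long tasks built from short moves. Our main result is the following.

**Theorem 1.** *Fix $a>1$ and let $\alpha\to0$.*

*(i) For fixed $b>1$,* $\displaystyle\quad r^*_{\rm fine}(\alpha,a,b)=(1+o(1))\frac{\ln\Lambda}{\varphi(b)}.$

*(ii) For fixed $b>1$,* $\displaystyle\quad(1-o(1))\frac{\ln\Lambda}{\varphi(b)}\le r^*(\alpha,a,b)\le(20+o(1))\frac{\ln\Lambda}{\varphi(b)}.$

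*(iii) For fixed $r\ge0$,* $\displaystyle\quad\frac{\Lambda^{1/(r+1)}}{(\ln\Lambda)^{O(1)}}\le b^*(\alpha,a,r)\le O\big(\Lambda^{1/(r+1)}\big).$

The constant $1/\varphi(b)$ is about $5.18$ for $b=2$, and is asymptotic to $2/\varepsilon^2$ for $b=1+\varepsilon$ as $\varepsilon\to0$. It does not depend on $a$. Appendix C derives Theorem 1 from the next two results.

**Theorem 2.** *For the parameters of Algorithm 1, put*

$$\delta'=\delta+\zeta,\quad \kappa=\frac{u}{1+u\delta'},\quad \mu=\frac{\ln(1+u\delta')}{\delta'},\quad \lambda=\frac{-\ln(1-u\zeta)}{\zeta},\quad W_*=\eta\,e^{\mu R\delta-\lambda}.$$

*If $\mathrm{CVaR}_\alpha(C_\pi)\le K$ and $W_*\ge\Lambda+\eta$, the resulting policy $\pi'$ satisfies*

$$L(\pi')\le e^\eta L(\pi),\qquad \mathrm{CVaR}_\alpha(C_{\pi'})\le\Big(R\delta+e^\eta-1+\frac1{\kappa W_*}\Big)K.$$

*It replans at most $R+\lceil1/\zeta\rceil-2$ times, and at most $R-1$ times if no edge cost exceeds $\zeta K$.*

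The proof, in Appendix A, uses the likelihood ratio that exchanges real and virtual costs. This ratio never falls below $e^{-\eta}$, which bounds the length. It exceeds $1/\alpha$ whenever the real charges are too high, which bounds the risk.

**Theorem 3.** *There are absolute constants $c\ge1$ and $\alpha_0>0$ with the following property. Suppose $\alpha<\alpha_0$, $b>1$, and the integer $r\ge0$ satisfies*

$$(r+1)\varphi(b)\le\ln\Lambda-c\sqrt{r+1}\,\ln\ln\Lambda.\tag{3}$$

*Then there are a roadmap with costs in $\{0,1\}$, a budget $K\ge(\ln\Lambda)^3$ and a policy $\pi$ with $\mathrm{CVaR}_\alpha(C_\pi)\le K$, such that every $r$-replan policy $\pi'$ with $L(\pi')\le\Lambda^2L(\pi)$ has $\mathrm{CVaR}_\alpha(C_{\pi'})>bK$.*

## 3 Hard Instances

**Corridor with Adjustable Protection:** The roadmap for Theorem 3 has parameters

$$q=\lceil\ln\Lambda\rceil,\quad K=q^3+7q^2,\quad N=\lfloor bK\rfloor+1,\quad m=qN,\quad n=(q^3+r)(m+N),\quad\theta_0=\ln(2n).$$

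The agent passes through $n$ slots. In slot $i$ it chooses a *level* $\theta_i$ from a finite set $\Theta\subset[\theta_0,\infty)$. The corresponding edge has length $0$. Its cost is $1$, called a *hit*, with probability $e^{-\theta_i}$, and is $0$ otherwise. After the last slot, a final edge of cost $0$ and length $\exp(\sum_i\theta_i/m)$ leads to the goal. The other vertices are the sequences of levels chosen so far.

**Reference Policy:** The policy $\pi$ raises its protection after each hit and lowers it slowly otherwise:

$$Z_0=1,\qquad\theta_i=\theta_0+Z_{i-1}/q,\qquad Z_i=Z_{i-1}\big(1+(X_i-1/m)/q\big).$$

We let $\Theta$ be the finite set of levels that $\pi$ can use.

**Why Few Replans Fail:** A planner of moderate expected length can buy strong protection only after unlikely hits. Appendix B places hits where the current plan is weakly protected and waits where it is strongly protected. A potential function shows that, under (3), this yields a single cost sequence with $N$ hits that is too likely for the CVaR constraint. A variant gives the lower bounds of Theorem 1(ii) and (iii) with no restriction on length.

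## 4 Discussion

In the worst case, a route chosen once needs far more budget than a policy, whichever search produced it. Order $\ln\ln(1/\alpha)$ replans reduce the loss to any fixed factor above one, and on fine instances we have determined the leading constant.

The results have several limitations. Algorithm 1 needs the cost distributions and a policy to simulate, and it does not compute that policy. It observes costs at every waypoint, although it rarely changes route. The lower bound uses a directed roadmap with widely varying lengths, so particular mazes may need fewer replans. Finally, we have not determined the leading constant when a single segment can consume much of the budget. There Theorem 1(ii) leaves a factor of 20.

## Appendix A: Proof of Theorem 2

Take $K=1$, and note that $\kappa\le\mu\le u\le\lambda$. Define

$$D=\sum_i\theta_i\big(c_i(X_i)-c_i(X'_i)\big),\qquad A=\sum_ic_i(X_i),\qquad\tau=R\delta-(1-t).$$

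**Lemma 1.** *For every nonnegative function $f$ of the seed of $\pi$ and the virtual history, $\mathbb E[e^Df]=\mathbb E_\pi[f]$. On the right, $f$ is evaluated on an ordinary run of $\pi$.*

*Proof.* Condition on the seed and on the pairs $(X_j,X'_j)$ for $j<i$. Let $J(x,x')$ be the conditional law of $(X_i,X'_i)$. If both outcomes are small, then $J(x,x')$ is a constant multiple of $P_{e_i}(x)P_{e_i}(x')e^{\theta_ic_i(x')}$. Otherwise it vanishes unless $x=x'$. In all cases,

$$J(x,x')\,e^{\theta_i(c_i(x)-c_i(x'))}=J(x',x).$$

Weighting trajectories by $e^D$ therefore replaces each one-step law by its transpose, and gives a probability measure. The first marginal of $J$ is $P_{e_i}$. Under the new measure, $X'_i$ thus has conditional law $P_{e_i}$ given the whole past, so the virtual history is an ordinary run of $\pi$. ∎

**Lemma 2.** *Every episode has $D\ge-\eta$. If $A\ge\tau$, then $\eta+D\ge W_*(1+\kappa(A-\tau))$.*

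*Proof.* The wealth stays positive because $u\zeta<1$. We claim that the running value of $D$ satisfies

$$\eta+D\ge W(1+us).\tag{4}$$

This holds initially, and lines 4 and 6 change neither side. Suppose line 5 runs with real charge $z$ and virtual charge $z'$. The new left side is at least

$$W(1+us)+uW(z-z')=W(1-uz')+uW(s+z)\ge W(1-uz')\big(1+u(s+z)\big).$$

This proves (4) and the first assertion.

By concavity of the logarithm, $1+uz\ge e^{\mu z}$ on $[0,\delta']$ and $1-uz\ge e^{-\lambda z}$ on $[0,\zeta]$. Consider the end of the episode, and let $y$ be the total charge of the large outcomes. Each firing of line 6 had $s\in[\delta,\delta']$, and these values sum to $A-y-s$, where $s$ now denotes the final value. The small virtual charges sum to at most $t-y$. Hence

$$W\ge\eta\,e^{\mu(A-y-s)-\lambda(t-y)}\ge\eta\,e^{\mu(A-s)-\lambda t}\ge W_*\,e^{\mu(A-s-\tau)}.$$

The last step uses $\mu\tau-\lambda t=\mu R\delta-\lambda+(\lambda-\mu)(1-t)$.

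Let $A\ge\tau$. If $s\le\delta'$, then (4) gives $\eta+D\ge W_*e^{\mu(A-\tau)}$, which suffices because $\mu\ge\kappa$. If $s>\delta'$, then line 6 has fired $R-1$ times, so $A-s+\delta'\ge R\delta\ge\tau$. Since $1+us=e^{\mu\delta'}(1+\kappa(s-\delta'))$, we obtain

$$\eta+D\ge W_*\big(1+\kappa(A-s+\delta'-\tau)\big)\big(1+\kappa(s-\delta')\big)\ge W_*\big(1+\kappa(A-\tau)\big).\qquad∎$$

*Proof of Theorem 2.* Each large outcome adds more than $\zeta$ to the virtual charges, whose total is at most $1$. Line 4 therefore fires at most $\lceil1/\zeta\rceil-1$ times, and never if all edge costs are at most $\zeta$. Line 6 fires at most $R-1$ times.

Lemmas 1 and 2 give $\mathbb E[f]\le e^\eta\,\mathbb E_\pi[f]$ for every $f$ as in Lemma 1. The length of the route is such a function, so $L(\pi')\le e^\eta L(\pi)$.

Next take $f=\sum_i\sum_xP_{e_i}(x)(x-c_i(x))$. Its expectation under $\pi'$ is $\mathbb E[C_{\pi'}-A]$. On an ordinary run of $\pi$ the charges sum to $\min(C_\pi,t)$, so $\mathbb E_\pi[f]=\mathbb E(C_\pi-t)_+$. By (2),

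$$\mathbb E[C_{\pi'}-A]\le e^\eta\alpha(1-t).$$

Lemma 2 and $W_*-\eta\ge\Lambda$ give $e^D\ge\alpha^{-1}\kappa W_*(A-\tau)_+$. Since $\mathbb E[e^D]=1$,

$$\mathbb E(A-\tau)_+\le\frac{\alpha}{\kappa W_*}.$$

Finally, $(C_{\pi'}-\tau)_+\le(A-\tau)_++(C_{\pi'}-A)$. Evaluating (1) at $\tau$ yields

$$\mathrm{CVaR}_\alpha(C_{\pi'})\le\tau+\frac1{\kappa W_*}+e^\eta(1-t)\le R\delta+e^\eta-1+\frac1{\kappa W_*}.\qquad∎$$

## Appendix B: Proof of Theorem 3

We use the corridor of Section 3. All implied constants are absolute, and $\alpha$ is sufficiently small. Condition (3) gives $r+1\le q^2$ and $b\le e\Lambda$. Consequently $n/m\le q(q+1)^2$ and $\theta_0=O(q)$. Put $L_0=\exp(n\theta_0/m+2)$, so that $\ln L_0=O(q^4)$.

**Lemma 3.** *The reference policy has $L(\pi)\le L_0$ and $\mathrm{CVaR}_\alpha(C_\pi)\le K-1$.*

*Proof.* Telescoping gives $0<Z_n=1+\sum_i(\theta_i-\theta_0)(X_i-1/m)$. Hence

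$$\sum_i\theta_i/m\le n\theta_0/m+1+\sum_i(\theta_i-\theta_0)X_i.$$

Given the past, $e^{(\theta_i-\theta_0)X_i}$ has mean at most $1+e^{-\theta_0}=1+1/(2n)$. The length bound follows.

At any time after $K-2$ hits,

$$Z_i\ge\Big(1+\frac1q\Big)^{K-2}\Big(1-\frac1{qm}\Big)^n\ge\exp\Big(\frac{K-2}{q+1}-\frac{q(q+1)^2}{q-1}\Big)=e^{3q-O(1)}\ge q\Lambda.$$

Each later slot is then hit with probability at most $\alpha/(2n)$. Thus $\mathbb E(C_\pi-(K-2))_+\le\alpha/2$, and (1) gives the claim. ∎

For $Y,S>0$ and an integer $R\ge1$, define

$$G(Y,S,R)=\max_{v\ge0}\big\{R\ln(1+vS/R)-vY\big\}.$$

The maximizer is $h=h(Y,S,R)=R(1/Y-1/S)_+$. The maximum is $R\varphi(S/Y)$ if $S\ge Y$, and $0$ otherwise.

**Lemma 4.** *Write $G=G(Y,S,R)$ and $h=h(Y,S,R)$.*

*(a) If $Y>1$, then $G(Y-1,S,R)\le G+h+\dfrac{R}{Y(Y-1)}$.*

*(b) If $R\ge2$ and $0\le s<S$, then*

$$\ln(1+hs)+G(Y,S-s,R-1)\le G+\ln\frac R{R-1}+\sqrt R\,\ln\frac S{S-s}.$$

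*(c) $hS\le eR\,e^{G}$.*

*Proof.* (a) Let $v=h(Y-1,S,R)$. Using $v$ in the maximum that defines $G$ gives $G(Y-1,S,R)\le G+v$. Also $v\le h+R/(Y(Y-1))$.

(b) Let $v=h(Y,S-s,R-1)$. By concavity,

$$\ln(1+vs)+(R-1)\ln\Big(1+\frac{v(S-s)}{R-1}\Big)\le R\ln\Big(1+\frac{vS}R\Big).$$

Subtracting $vY$ gives $\ln(1+vs)+G(Y,S-s,R-1)\le G$. The formula for the maximizer gives $h\le\frac R{R-1}v+\frac{Rs}{S(S-s)}$, and so

$$\frac{1+hs}{1+vs}\le\frac R{R-1}\Big(1+\frac{Rs^2}{S(S-s)}\Big).$$

With $w=\ln\frac S{S-s}$, the last bracket equals $1+2R(\cosh w-1)$. Comparing power series, this is at most $2\cosh(\sqrt R\,w)-1\le e^{\sqrt R\,w}$.

(c) If $S\le Y$, then $h=0$. Otherwise $hS\le RS/Y$ and $G\ge\ln(S/Y)-1$. ∎

*Proof of Theorem 3.* Let $\pi'$ be an $r$-replan policy with $L(\pi')\le\Lambda^2L_0$. By Markov's inequality, with probability at least $1/2$ its seed gives a deterministic policy of expected length at most $2\Lambda^2L_0$. Fix such a seed. We will show that the probability of at least $N$ hits is then at least $2\alpha$. This implies $\mathrm{CVaR}_\alpha(C_{\pi'})\ge N>bK$.

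*Step 1: A balance that cannot be negative.* A cost sequence $x\in\{0,1\}^n$ determines the levels chosen. Since every $e^{-\theta_i}\le1/(2n)$,

$$\Pr(x)\ge\tfrac12\exp\Big(-\sum_i\theta_ix_i\Big).\tag{5}$$

Define the *balance* by

$$B_0=\ln(4\Lambda^2L_0),\qquad B_i=B_0+\sum_{j=1}^{i}\theta_j(x_j-1/m).$$

Extend any prefix of length $i$ by zeros. By (5), the resulting sequence contributes at least $\frac12e^{B_0-B_i}$ to the expected length, which is at most $\frac12e^{B_0}$. Hence $B_i\ge0$ on every prefix.

*Step 2: Choosing the hits.* We construct $x$ in rounds, starting from

$$Y=q^3-\tfrac12,\qquad S=(1+1/q)N,\qquad R=r+1.$$

At the start of a round, let $B$ be the balance and $h=h(Y,S,R)$. Inspect the next $m+N$ slots of the current plan, and call a slot *cheap* if its planned level is at most $hB$. If at least $N$ slots are cheap, assign hits to the cheap slots and zeros to the others. Otherwise assign only zeros. Reveal these costs in order until one of the following occurs, with ties resolved in the order listed.

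- The $N$-th hit overall occurs. We stop and fill the rest of $x$ with zeros.
- The policy replans. We decrease $R$ by one and $S$ by the number $s$ of hits in this round, and start a new round.
- All $m+N$ slots pass. We call the round *quiet*, decrease $Y$ by one, and start a new round.

A replan can occur only when $R\ge2$. Throughout, $S>N/q>q^2\ge R$.

A quiet round has fewer than $N$ cheap slots, since otherwise the $N$-th hit would have occurred. It therefore has no hits and more than $m$ levels above $hB$. The new balance is less than $(1-h)B$, so Step 1 forces $h<1$. Thus every quiet round starts with

$$R/Y\le h+R/S<2.\tag{6}$$

As $Y$ is a half-integer, this gives $Y\ge3/2$. There are consequently at most $q^3-1$ quiet rounds, and at most $r$ rounds that end in a replan. Since $n=(q^3+r)(m+N)$, each round has $m+N$ slots available, and the construction ends with $N$ hits.

*Step 3: The potential.* Let $\Psi=B\,e^{G(Y,S,R)}$, evaluated at the start of each round.

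By Lemma 4(a) and (6), a quiet round multiplies $\Psi$ by at most $(1-h)e^{h+2/(Y-1)}\le e^{2/(Y-1)}$. The product over all quiet rounds is $q^{O(1)}$.

A round ending in a replan leaves a balance of at most $(1+hs)B$. By Lemma 4(b), it multiplies $\Psi$ by at most

$$\frac R{R-1}\Big(\frac S{S-s}\Big)^{\sqrt{r+1}}.$$

These factors telescope to at most $(r+1)(q+1)^{\sqrt{r+1}}$.

Initially $B=O(q^4)$ and $S/Y\le b(1+O(1/q))$. Since $0\le z\varphi'(z)\le1$ for $z\ge1$, the initial value of $G$ is at most $(r+1)(\varphi(b)+O(1/q))$. Using $(r+1)/q\le\sqrt{r+1}$, we conclude that in every round

$$\Psi\le\exp\Big((r+1)\varphi(b)+O\big(\sqrt{r+1}\,\ln q\big)\Big).$$

*Step 4: The probability of the sequence.* At most $r+1$ rounds contain hits. Each has at most $S$ hits, all at levels at most $hB$. By Lemma 4(c), each contributes at most $e(r+1)\Psi$ to $\sum_i\theta_ix_i$. If the constant $c$ in (3) is large enough, then

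$$\sum_i\theta_ix_i\le\exp\Big((r+1)\varphi(b)+O\big(\sqrt{r+1}\,\ln q\big)\Big)\le\Lambda/2.$$

By (5), $\Pr(x)\ge\sqrt\alpha/2\ge2\alpha$. Together with Lemma 3, this proves the theorem. ∎

**Remark** (No restriction on length). Replace each final length $\ell$ by a cost that equals $H$ with probability $\alpha\ell/(L_0H)$ and is $0$ otherwise. Here $H\ge2bK$ is large enough for these to be probabilities. By (1), the CVaR of the reference policy rises by at most $1$, so it remains at most $K$. Any policy with CVaR at most $bK$ satisfies

$$\frac{\alpha\,\mathbb E[\ell]}{2L_0}\le\mathbb E(C-bK)_+\le\alpha bK.$$

Hence $\mathbb E[\ell]\le2bKL_0\le\Lambda^2L_0$, and the proof above shows that it cannot be an $r$-replan policy. The modified instance is not fine.

## Appendix C: Proof of Theorem 1

*Lower bounds.* The instances of Theorem 3 are fine, and $a\le\Lambda^2$ for small $\alpha$. For fixed $b>1$ and $\gamma\in(0,1)$, condition (3) eventually holds for all $r\le(1-\gamma)\ln\Lambda/\varphi(b)$. This proves the lower bounds in (i) and (ii). For fixed $r$, it holds with $b=\Lambda^{1/(r+1)}/(\ln\Lambda)^c$, because $\varphi(b)\le\ln b$. This proves the lower bound in (iii).

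*Upper bounds in (i) and (ii).* Fix $\beta\in(1,b)$ and $\gamma>0$. Choose $\eta>0$ with $e^\eta\le a$ and $e^\eta-1<b-\beta$, and put $\delta=\beta/R$. Each choice of parameters below has $1/\kappa=\delta'+1/u\to0$ and

$$\mu\beta-\lambda\ge(1+\gamma-o(1))\ln\Lambda.$$

For small $\alpha$ we then have $W_*\ge\Lambda+\eta$, and Theorem 2 gives length at most $aL(\pi)$ and CVaR at most $bK$.

For (i), take

$$R=\Big\lceil\frac{(1+\gamma)\ln\Lambda}{\varphi(\beta)}\Big\rceil,\qquad\zeta=(\ln\Lambda)^{-2},\qquad u=\frac{\beta-1}\delta.$$

Both $u\zeta$ and $\zeta/\delta$ tend to $0$. Therefore $\mu\beta=R(\ln\beta+o(1))$ and $\lambda=R(1-1/\beta+o(1))$, and their difference is $R(\varphi(\beta)+o(1))$. On fine instances there are at most $R-1$ replans.

For (ii), take $R=\lceil10(1+\gamma)\ln\Lambda/\varphi(\beta)\rceil$. If $\beta\le4$, take $\zeta=\delta$ and $u=(\beta-1)/(2\delta(\beta+1))$. Since $u\delta<1/2$, we have $\mu\ge u-u^2\delta$ and $\lambda\le u+u^2\delta$. The inequality $\ln\beta\le(\beta-1/\beta)/2$ gives $\varphi(\beta)\le(\beta-1)^2/(2\beta)$. Thus

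$$\mu\beta-\lambda\ge\frac{R(\beta-1)^2}{4\beta(\beta+1)}\ge\frac{R\varphi(\beta)}{10}.$$

If $\beta>4$, take $\zeta=1/R$ and $u=R/2$. Then

$$\mu\beta-\lambda\ge R\Big(\frac45\ln\frac{\beta+3}2-\ln2\Big)\ge\frac{R\ln\beta}5\ge\frac{R\varphi(\beta)}{10}.$$

The middle inequality holds at $\beta=4$, and the difference of its sides increases with $\beta$. In both cases there are fewer than $2R$ replans. Letting $\gamma\to0$ and $\beta\to b$ proves (i) and (ii).

*Upper bound in (iii).* Take

$$R=r+1,\quad\zeta=1,\quad u=\tfrac12,\quad\eta=\min(1,\ln a),\quad\delta=4\big(2(\Lambda+1)/\eta\big)^{1/R}.$$

Then $\lambda=\ln2$, and

$$\mu\delta=\frac{\delta}{\delta+1}\ln\frac{\delta+3}2\ge\ln\frac{\delta+3}2-\frac12\ge\ln\frac\delta4.$$

Hence $W_*\ge\frac\eta2(\delta/4)^R=\Lambda+1$. Since $1/\kappa=\delta+3$, Theorem 2 gives an $r$-replan policy with length at most $aL(\pi)$ and CVaR at most $O(\delta)K=O(\Lambda^{1/(r+1)})K$. ∎
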